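# On the Slow Convergence of the Proximal Gradient Method for Trace Norm Regularization with Random Low–Rank Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal gradient method (PGM) for trace norm–regularized least squares converges linearly under strict complementarity. Since this condition is regarded as generic, one expects linear convergence when the data come from a random low–rank matrix. We show that this expectation fails for suitably designed sampling patterns. For every rank $r\ge2$, sampling ratio $\theta\in(0,1)$, $\epsilon>0$ and all large $n$, we construct a pattern of $\lfloor\theta n^2\rfloor$ entries, on which an $n\times n$ matrix with Gaussian rank–$r$ factors is observed without noise. Almost surely, the observations determine the matrix among those of rank at most $r$. Yet for any fixed regularization parameter, with probability exponentially close to one, there is an open set of starting points from which the objective error of the PGM with standard step sizes decays no faster than $k^{-1-\epsilon}$. Thus, even for random low–rank data, no exponent better than that of the classical $O(1/k)$ bound holds for all patterns and starting points. The proof uses a rigid configuration of vectors to make degeneracy survive perturbations of the data.

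## 1 Introduction

A standard way to estimate a low–rank matrix from linear measurements is to solve

$$\min_{X}\Big\{F(X)=\tfrac12\|\mathcal A(X)-b\|_2^2+\tau\|X\|_*\Big\},\tag{1}$$

where $\mathcal A$ is a linear operator, $\|\cdot\|_*$ is the trace norm, and $\tau>0$. In matrix completion, $\mathcal A$ returns the entries in a sampling pattern $\Omega$. The proximal gradient method (PGM) solves (1) with objective error $O(1/k)$ after $k$ iterations [2], but it is usually observed to be much faster.

To explain this, Hou, Zhou, So and Luo [9] asserted that a class of problems containing (1) always has a Lipschitzian error bound, and hence that the PGM converges linearly. They illustrated the assertion on noiseless samples of random rank–three matrices. Zhou and So [19] later reported a flaw in the proof and gave a counterexample to the error bound. They also showed that the bound does hold under strict complementarity; see also [7].

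This leaves an attractive way to rescue the conclusion of [9]: perhaps it holds for every $\mathcal A$ when $b=\mathcal A(M)$ and $M$ is a *random* low–rank matrix. Several results point in this direction. Strict complementarity holds after generic perturbations of semidefinite and semialgebraic problems [1, 6]. Low–rank data are confined to an algebraic variety, so those theorems do not cover them, but related regularity results are known under random sampling [5] and under restricted isometry [12]. In the neighboring setting of distance geometry, no assumption on the pattern is needed: every *generic* universally rigid framework has a strictly complementary certificate [8]. By contrast, the degenerate instances that we know of use specially chosen data. These include the counterexample in [19], Sturm's linear matrix inequalities [15], Tanigawa's completion problems of large singularity degree [16], and the slow alternating projection sequences in [13].

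In this paper, we show that the rescue is impossible, and that random low–rank data do not even improve the exponent in the $O(1/k)$ bound. Given $r\ge2$ and $\epsilon>0$, we construct large sampling patterns on which a Gaussian rank–$r$ matrix yields, with high probability, an instance with no Hölderian error bound of exponent $\epsilon$. From an open set of starting points, the objective error is then at least of order $k^{-1-\epsilon}$. The patterns are fixed before the matrix is drawn, and they determine it almost surely among matrices of rank at most $r$. They are designed rather than sampled uniformly, and the starting points depend on the matrix. If one measurement other than an entry is allowed, we obtain the same slow convergence for every $r\ge1$, almost every rank–$r$ matrix, and all sufficiently small $\tau$.

The difficulty is that degeneracy requires exact equalities, whereas we control no observation exactly. We obtain the equalities from two sources. First, a large fully observed block of a low–rank matrix vanishes exactly in most directions. Second, a sparse pattern can force the optimal dual variables to encode a rigid configuration of vectors. Perturbing the data then only rescales these vectors, and the rest of the problem sees a quadratic form that is exactly the one we prescribe. Together, these let us embed a version of Sturm's repeated squaring example [15].

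Our configuration is an orthogonal representation in the sense of Lovász [11]. It contains the rays of Yu and Oh [18], and the rigidity of such ray systems has been used in quantum certification [17]. The space of deformations that we compute is of the kind appearing in the strong Arnold property [4].

## 2 Preliminaries

### 2.1 Basic Setup

Let $f(X)=\frac12\|\mathcal A(X)-b\|_2^2$, and let $L_f$ be the Lipschitz constant of $\nabla f$. Write $v^*$ for the optimal value of (1) and $\mathcal X$ for its optimal solution set, which is compact and convex. With $S_\mu$ the proximity operator of $\mu\|\cdot\|_*$, the PGM is

$$X^{k+1}=S_{\tau\alpha_k}\big(X^k-\alpha_k\nabla f(X^k)\big),\qquad 0<\alpha_k\le1/L_f,\tag{2}$$

and the residual map is $R(X)=S_\tau(X-\nabla f(X))-X$. By [2, Lemma 2.3], every $Y$ satisfies

$$\|X^{k+1}-Y\|_F^2\le\|X^k-Y\|_F^2+2\alpha_k\big(F(Y)-F(X^{k+1})\big).\tag{3}$$

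Taking $Y=X^k$ and using the standard inequality $\min\{1,\alpha_k\}\|R(X^k)\|_F\le\|X^{k+1}-X^k\|_F$, we obtain a constant $C$ with

$$\|R(X)\|_F^2\le C\,(F(X)-v^*)\quad\text{for all }X.\tag{4}$$

**Definition 2.1** *An instance of (1) is **$\epsilon$–slow** if the following hold.*

*(a) The ratio $\mathrm{dist}(X,\mathcal X)/\|R(X)\|_F^{\epsilon}$ is unbounded as $X\notin\mathcal X$ approaches $\mathcal X$.*

*(b) Every neighborhood of $\mathcal X$ contains a non–empty open set of starting points from which every run of (2) satisfies, for some $c>0$,*

$$\mathrm{dist}(X^k,\mathcal X)\ge ck^{-\epsilon},\qquad F(X^k)-v^*\ge ck^{-1-\epsilon}\qquad\text{for all }k\ge1.$$

Replacing $(b,\tau)$ by $(b/\tau,1)$ only rescales the problem, so **we take $\tau=1$ in all proofs**. At an optimal solution, $\nabla f$ then has spectral norm at most one. In matrix completion, this gives

$$|X_{uv}-b_{uv}|\le1\qquad\text{for }X\in\mathcal X,\ (u,v)\in\Omega.\tag{5}$$

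### 2.2 The Gram Formulation

We regard a pattern $\Omega$ as a bipartite graph whose vertices are the rows and columns. Assign a vector $z_u$, of unrestricted dimension, to each vertex, and let $Z\succeq0$ be the Gram matrix of these vectors. Put

$$\Phi(Z)=\tfrac12\operatorname{tr}Z+\tfrac12\sum_{uv\in\Omega}(Z_{uv}-b_{uv})^2.\tag{6}$$

By the semidefinite characterization of the trace norm [14], $F(X)$ is the minimum of $\Phi(Z)$ over all $Z\succeq0$ whose row–column block is $X$. By strict convexity of the square, all minimizers of $\Phi$ agree on $\Omega$.

If $M=UV^T$, we denote the rows of $U$ and $V$ by $m_u\in\mathbb R^r$ and call them the *factors*. The data are then $b_{uv}=\langle m_u,m_v\rangle$.

### 2.3 Valleys

**Definition 2.2** *A function $\Phi$ that attains its minimum has a **valley of order $\gamma$** if there are a linear functional $\ell$, constant on the set of minimizers, a constant $C$, and points $Z_s$ for all small $s\ge0$, such that*

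$$\ell(Z_s)=\ell(Z_0)+s,\qquad \Phi(Z_s)\le\min\Phi+Cs^\gamma.$$

For (6), we require $\ell$ to depend only on the row–column block. A valley of $\Phi$ then gives a valley of $F$.

We will often use the following *transfer rule*. Suppose that $\Phi(Z)\ge\Psi(\pi Z)+c$ for all $Z$, where $\pi$ is linear and $c$ is a constant. Suppose also that $(\pi Z_s)$ is a valley of $\Psi$ of order $\gamma$, and that $\Phi(Z_s)\le\Psi(\pi Z_s)+c+C's^\gamma$. Then $(Z_s)$ is a valley of $\Phi$ of order $\gamma$. Indeed, the case $s=0$ gives $\min\Phi=\min\Psi+c$, so $\pi$ maps minimizers to minimizers.

We also use two facts from real algebraic geometry [3]. Sets defined by first–order formulas over the reals are semialgebraic. A semialgebraic function of $s>0$ is monotone near zero and, if positive, is asymptotic to $cs^q$ for some $c>0$ and rational $q$.

## 3 Main Results

Our main theorem concerns matrix completion.

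**Theorem 3.1 (Slow Convergence for Random Low–Rank Matrices)** *Let $r\ge2$, $\theta\in(0,1)$ and $\epsilon>0$. For all sufficiently large $n$, there is a pattern $\Omega_n$ of exactly $\lfloor\theta n^2\rfloor$ entries of an $n\times n$ matrix with the following properties. Let $M=UV^T$, where $U,V\in\mathbb R^{n\times r}$ have independent standard Gaussian entries.*

*(a) Almost surely, $M$ is the only matrix of rank at most $r$ that agrees with $M$ on $\Omega_n$.*

*(b) For each $\tau>0$, the completion problem (1) with data $(M_{uv})_{uv\in\Omega_n}$ is $\epsilon$–slow with probability at least $1-e^{-cn}$, where $c=c(r,\theta,\epsilon,\tau)>0$.*

In particular, if $\lfloor\theta n^2\rfloor$ entries are sampled uniformly, as in the experiments of [9], then slow instances occur with positive probability for large $n$. That probability may be extremely small.

With one extra measurement, the exceptional set of matrices has measure zero.

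**Theorem 3.2 (Slow Convergence for Almost Every Low–Rank Matrix)** *Let $r\ge1$ and $\epsilon>0$. There exist $n$, $c>0$, and an operator $\mathcal A$ on $\mathbb R^{n\times n}$, consisting of entry samples and one further linear measurement, such that (1) with $b=\mathcal A(M)$ is $\epsilon$–slow whenever $\operatorname{rank}M\le r$ and $0<\tau<c|M_{nn}|$.*

We prove both theorems by constructing valleys and applying the next result, which is proved in the supplementary material.

**Proposition 3.3** *If the function $F$ in (1) has a valley of order $\gamma>2+2/\epsilon$, then the instance is $\epsilon$–slow.*

From now on, fix $d\ge1$ such that $\gamma=2^{d+1}>2+2/\epsilon$.

## 4 Proof of Theorem 3.1

Most of the work goes into finding one pattern on which valleys occur with positive probability.

**Lemma 4.1** *Let $r\ge2$. There exist a pattern $\Omega_0$, a constant $\kappa>0$, and a set $\mathcal B$ of factors $(m_u)$ of positive Lebesgue measure with the following property. For all factors in $\mathcal B$, the function (6) on $\Omega_0$ has a valley of order $\gamma$ along which every vector $z_u$ has norm at least $\kappa$.*

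We first derive the theorem from the lemma. We may assume that $\kappa\le1/(3\sqrt r)$.

**Proof.** [Theorem 3.1] A *module* is a bipartite graph with the following parts:

- a copy of $\Omega_0$;
- $r$ columns, called *ports*, and one row, called the *guard*, which is adjacent to all the ports;
- for each vertex $u$ that lies in $\Omega_0$ or is a port, $r$ new neighbors of $u$, called *anchors*, with every row anchor adjacent to every column anchor;
- for each anchor $a$, a *partner* $a'$, adjacent to $a$ and to the $r-1$ anchors that follow $a$ in a fixed cyclic order of the anchors on its side.

Let $\mu$ be the number of vertices of a module, and choose $\delta\in(0,1)$ with $(1-\delta)^2>\theta$. Place $\lfloor\delta n/\mu\rfloor$ disjoint modules among the $n$ rows and $n$ columns. The *core* consists of the ports and all vertices outside the modules. Select $r$ core rows and $r$ core columns, and join each of them to all core vertices on the opposite side. This uses $O(n)$ edges in total. We obtain $\Omega_n$ by adding arbitrary edges within the core until there are $\lfloor\theta n^2\rfloor$ edges.

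*Proof of (a).* Almost surely, any $r$ factors are linearly independent. Let $m'_u\in\mathbb R^r$ be other factors that give the same data. On a complete bipartite subgraph with at least $r$ vertices per side, the data have rank $r$. Hence there is an invertible $G$ such that $m'_u=Gm_u$ on its rows and $m'_u=G^{-T}m_u$ on its columns. This relation extends to any vertex with $r$ neighbors at which it holds.

Thus one matrix $G$ serves the core and the guards. In each module, one matrix $G'$ serves the anchors, the partners, the copy of $\Omega_0$ and the ports. The $r$ ports force $G'=G$, which proves (a).

*Proof of (b).* Fix a module with $\nu$ anchors. Among the edges that meet an anchor or a partner, call those not of the form $aa'$ *ordinary*. Let $\beta$ be the largest absolute value of the data on the ordinary edges. Call the module *active* if:

1. its factors on $\Omega_0$ lie in $\mathcal B$;
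2. the data on the edges of its guard lie in $(2,3)$;
3. $b_{aa'}>1+\nu(\beta+\beta^2/\kappa^2)$ for each anchor $a$.

The guard and the partners each have exactly $r$ neighbors, all of which are ports or anchors. Given the other factors, their data can therefore almost surely be prescribed arbitrarily. It follows that a module is active with a positive probability that does not depend on $n$. These events are independent across modules, so some module is active with probability at least $1-e^{-cn}$.

Consider an active module. Let $\Phi_0$ be the function (6) on its copy of $\Omega_0$. Let $\Phi_1$ be the function (6) on the graph that remains after deleting this copy and the module's anchors and partners. For each anchor, with $x=\langle z_a,z_{a'}\rangle$ and $b=b_{aa'}$, we have

$$\tfrac12\|z_a\|^2+\tfrac12\|z_{a'}\|^2+\tfrac12(x-b)^2=\tfrac12\|z_a-z_{a'}\|^2+\tfrac12(x-b+1)^2+b-\tfrac12.$$

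Hence $\Phi\ge\Phi_0+\min\Phi_1+\sum_a(b_{aa'}-\frac12)$. Equality holds if $\Phi_1$ is minimized, the ordinary edges are fitted exactly, $z_{a'}=z_a$, and $\|z_a\|^2=b_{aa'}-1$.

Take a minimizer of $\Phi_1$. Comparison with the zero vector shows that the guard's vector has norm at most $3\sqrt r$. By (5), its inner product with each port's vector is at least one. So the ports' vectors have norm at least $\kappa$. On $\Omega_0$, take the vectors at any point of the valley from Lemma 4.1. For an anchor $a$ of the vertex $u$, set

$$z_a=z_{a'}=b_{au}z_u/\|z_u\|^2+y_a,$$

where the $y_a$ are orthogonal to all the vectors chosen so far. This fits the edge $au$.

The remaining ordinary edges prescribe each inner product between two distinct anchors at most once, because each side has at least $2r$ anchors. They therefore prescribe some off–diagonal entries of the Gram matrix of the $y_a$, each of magnitude at most $\beta+\beta^2/\kappa^2$. Set the other off–diagonal entries to zero. The diagonal is fixed by $\|z_a\|^2=b_{aa'}-1$, and condition 3 makes the matrix diagonally dominant with a positive diagonal. Hence the $y_a$ exist.

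By the transfer rule, $\Phi$ has a valley of order $\gamma$. Proposition 3.3 now gives (b). $\square$

### 4.1 Proof of Lemma 4.1

#### 4.1.1 The Target Problem

Let $T$ be the disjoint union of triples $P_0,\dots,P_d$ of rows and $Q_0,\dots,Q_d$ of columns. We call its elements *terminals*. For $x\in\mathbb R^T$, put $p_j=3^{-1/2}\sum_{v\in P_j}x_v$ and $q_j=3^{-1/2}\sum_{v\in Q_j}x_v$. Define a symmetric matrix $W_0$ by

$$x^TW_0x=\eta\Big[(p_0-q_0)^2+\sum_{j=1}^d(p_j+q_j+q_{j-1}-3q_0)^2-2\sum_{j=0}^dp_jq_j\Big].\tag{7}$$

Here $\eta>0$ is a rational number small enough that $W_0\prec I$. The matrix $W_0$ is rational.

Take $N=2r(d+1)+1$ copies of $T$, indexed by $t$. For a Gram matrix $Y$ on all these terminals, let $Y_{tt}$ be its block on copy $t$. Let $Y[j]\in\mathbb R^{3N\times3N}$ be its block between all copies of $P_j$ and all copies of $Q_j$. Given matrices $b_0,\dots,b_d$, define

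$$\Theta(Y)=\tfrac12\sum_t\langle W_0,Y_{tt}\rangle+\tfrac12\sum_j\|Y[j]-b_j\|_F^2,\qquad Y\succeq0.\tag{8}$$

**Proposition 4.2** *Suppose that each $b_j$ has rank at most $r$ and that $\sum_j\|b_j\|_F^2<\eta^2/4$. Then $\Theta$ has a valley $(Y_s)$ of order $\gamma$ with $Y_s\to Y_0$ as $s\to0$. Its functional depends only on the inner products between the sum of the vectors of a copy of $P_0$ and the sum of the vectors of a copy of $Q_d$.*

The proof is in the supplementary material. The second term of (8) is a completion loss. We will make a sparse pattern produce the first term exactly, for an open set of data on that pattern.

#### 4.1.2 A Rigid Configuration

Choose a basis $(f_v)_{v\in T}$ of a Euclidean space $E_1$ with Gram matrix $I-W_0$. The Gram matrix of the dual basis is rational. Multiplying the dual basis by a suitable positive integer gives vectors $y_v$ with integer inner products. Put $L=\max_{v,w}|\langle y_v,y_w\rangle|\ge1$ and $E_2=\mathbb R^{6L}$.

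Let $\mathcal V_1$ consist of the vectors in $\{0,\pm1\}^{6L}$ with one, two or three non–zero entries. Let $\mathcal V_2$ consist of those with exactly $2L$ non–zero entries. The set of *hubs* is

$$H=\mathcal V_1\cup\{y_v+a:\ v\in T,\ a\in\mathcal V_2\}\subset E_1\oplus E_2.$$

Write $f_h=h$ for $h\in H$, and define a symmetric matrix $W$ on $T\cup H$ by

$$x^TWx=\Big\|\sum_{u\in T\cup H}x_uf_u\Big\|^2+x_T^TW_0x_T.\tag{9}$$

The terminal block of $W$ is $I$. For each hub $h$, there is at most one terminal $v$ with $W_{hv}\ne0$.

Let $\mathcal E$ be the set of unordered pairs $hu$ with $h\in H$, $u\in T\cup H$ and $W_{hu}\ne0$. This includes the pairs $hh$. Define

$$\begin{aligned}
K&=\Big\{x\in\mathbb R^{T\cup H}:\ \textstyle\sum_ux_uf_u=0,\ x\text{ sums to zero on each triple}\Big\},\\
\mathcal D&=\{\Delta=\Delta^T:\ \operatorname{range}\Delta\subset K,\ \Delta=0\text{ on each }P_j\times Q_j\},\\
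\mathcal L&=\Big\{\omega\in\mathbb R^{\mathcal E}:\ \textstyle\sum_uW_{hu}\omega_{hu}=0\text{ for each }h\in H\Big\}.
\end{aligned}$$

We have $WK=0$. Since $W_{hh}>0$, the equations that define $\mathcal L$ are independent, so $\dim\mathcal L=|\mathcal E|-|H|$. The rigidity of the configuration enters through the following statement, which is proved in the supplementary material.

**Proposition 4.3** *Restriction to $\mathcal E$ maps $\mathcal D$ onto $\mathcal L$.*

Fix a linear right inverse $\Lambda:\mathcal L\to\mathcal D$. Since the hubs span $E_1\oplus E_2$, we can also fix a linear map $J:\mathbb R^T\to\mathbb R^{T\cup H}$ with $(Jx)_T=x$ and $\sum_u(Jx)_uf_u=0$. Then $J^TWJ=W_0$, and the hub rows of $WJ$ vanish. Hence the restriction of $JAJ^T$ to $\mathcal E$ lies in $\mathcal L$ for every symmetric $A$.

Let $\Pi$ be the orthogonal projector onto the vectors of $\mathbb R^T$ that sum to zero on each triple. Let $\Pi'$ be the orthogonal projector onto $\{x\in K:x_T=0\}$. Then $\Delta_0=J\Pi J^T+\Pi'$ belongs to $\mathcal D$, is positive semidefinite, and has range $K$.

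#### 4.1.3 The Pattern and Its Multipliers

We build a bipartite graph $\mathcal G$ that contains $T\cup H$. The hubs in $\mathcal V_1$ are rows. Each hub $y_v+a$ lies on the side opposite to $v$ and is joined to $v$. Two distinct hubs with $W_{hh'}\ne0$ are joined by a path with new interior vertices. The path has length two if the hubs are on the same side, and length three otherwise. Finally, each hub receives a new leaf.

The pattern $\Omega_0$ consists of $N$ copies of $\mathcal G$ together with, for each $j$, all edges between the copies of $P_j$ and the copies of $Q_j$.

Consider non–zero weights $g=(g_e)$ on the edges of $\mathcal G$, with $|g_e|<1$ on the middle edge of each path of length three. Let $A(g)$ be the weighted adjacency matrix. Let $\Sigma(g)$ be the Schur complement of $I-A(g)$ onto $T\cup H$; the eliminated block is positive definite. Equivalently, $\Sigma(g)$ is obtained by minimizing $\langle I-A(g),Z\rangle$ over the vectors at the new vertices. The minimizing vector next to a hub $h$, and its contributions to $\Sigma(g)$, are as follows.

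| Attachment and weights | Vector next to $h$ | Added to $\Sigma_{hh}$ | Value of $\Sigma_{hh'}$ |
|---|---|---|---|
| leaf, $g_1$ | $g_1z_h$ | $-g_1^2$ | none |
| path to $h'$, $g_1,g_2$ | $g_1z_h+g_2z_{h'}$ | $-g_1^2$ | $-g_1g_2$ |
| path to $h'$, $g_1,g_2,g_3$ | $\dfrac{g_1z_h+g_2g_3z_{h'}}{1-g_2^2}$ | $\dfrac{-g_1^2}{1-g_2^2}$ | $\dfrac{-g_1g_2g_3}{1-g_2^2}$ |

In addition, $\Sigma_{hv}=-g_{hv}$ on the hub–terminal edges, and the terminal block is $I$. We draw two conclusions.

First, fix $g$ and use the minimizing vectors. Then *the Gram entries on $\mathcal E$ and those on the edges of $\mathcal G$ determine each other*. One direction is immediate from the table. For the other, the leaf edge at $h$ gives $\|z_h\|^2$, and the first edge of a path then gives $\langle z_h,z_{h'}\rangle$.

Second, $g\mapsto\Sigma(g)|_{\mathcal E}$ is a submersion. Each off–diagonal entry can be varied by a weight that affects no other off–diagonal entry, and the leaves vary the diagonal entries separately. Now let

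$$\mathcal M=\{g:\ \Sigma(g)=DWD\text{ for a positive diagonal matrix }D\text{ that equals }1\text{ on }T\}.$$

The matrix $D$ is determined smoothly by the entries $(DWD)_{hh}$. So the restrictions $(DWD)|_{\mathcal E}$ form a submanifold of dimension $|H|$. Writing $|\mathcal G|$ for the number of edges of $\mathcal G$, we see that $\mathcal M$ is a manifold with

$$\dim\mathcal M+\dim\mathcal L=|\mathcal G|.\tag{10}$$

It is non–empty. Indeed, let $D$ equal a small $\lambda>0$ on $H$. Match the off–diagonal entries using middle weights $1/2$ and other weights of size $O(\lambda)$. Then match the diagonal using the leaves.

#### 4.1.4 Completing the Proof

Fix non–zero factors for all terminals, small enough that the resulting blocks $b_j$ satisfy the hypotheses of Proposition 4.2. Let $(Y_s)$ be the valley from that proposition.

For each copy $t$, choose $g_t\in\mathcal M$, with associated matrix $D_t$, and choose $\omega_t$ in a small open ball about zero in $\mathcal L$. Let $\omega_t^s\in\mathcal L$ be the restriction of $J(Y_s-Y_0)_{tt}J^T$ to $\mathcal E$. With $\hat J$ denoting the direct sum of $N$ copies of $J$, put

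$$\hat Z_s=\hat JY_s\hat J^T+\bigoplus_t\big(\Delta_0+\Lambda(\omega_t-\omega^s_t)\big).\tag{11}$$

If the ball and $s$ are small, each summand in the direct sum dominates $\Delta_0/2$. Thus $\hat Z_s$ is a Gram matrix, and its entries on each copy of $\mathcal E$ do not depend on $s$.

Divide the vector of each hub $h$ in copy $t$ by $(D_t)_{hh}$, and add the minimizing vectors from the table. This gives a Gram matrix $Z_s$ on all vertices of $\Omega_0$. Its entries on the edges $e$ of the copies of $\mathcal G$ do not depend on $s$. *Define* the data on these edges by

$$b_e=(Z_0)_e+g_e.\tag{12}$$

**These data give a valley.** Write $A(g)=\bigoplus_tA(g_t)$, and let $Z_T$ be the terminal block of $Z$. Completing squares in (6) gives, for a constant $c$,

$$\begin{aligned}\Phi(Z)&=\tfrac12\langle I-A(g),Z\rangle+\tfrac12\sum_j\|Z_T[j]-b_j\|_F^2+\tfrac12\sum_e(Z_e+g_e-b_e)^2+c\\&\ge\Theta(Z_T)+c.\end{aligned}$$

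The inequality follows by passing to the Schur complements $D_tWD_t$ and using (9). It is an equality at $Z_s$, by (12) and the identities $J^TWJ=W_0$ and $WK=0$. The direct sum in (11) changes neither $\Theta$ nor the functional of Proposition 4.2, because its summands lie in $\mathcal D$. By the transfer rule, $(Z_s)$ is a valley of $\Phi$ of order $\gamma$.

The vectors along this valley are bounded away from zero. Since $\hat Z_s\succeq\bigoplus_t\Delta_0/2$, it suffices to check that the linear combination defining each vector is a non–zero functional on $K$. This is clear for terminals. Every other vector is a non–trivial combination of at most two hubs. The coordinates of any two hubs take arbitrary values on $K$, because the remaining hubs still span $E_1\oplus E_2$.

**These data fill an open set.** The map $(g_t,\omega_t)_t\mapsto(b_e)_e$ in (12) is continuous. It is also injective. Indeed, $Z_0$ minimizes $\Phi$, so the data determine the entries $(Z_0)_e$. They then determine $g$ by (12), hence the $D_t$, hence the entries of $\hat Z_0$ on each copy of $\mathcal E$, and hence the $\omega_t$. By (10), the domain is a manifold of the same dimension as the target space. Invariance of domain shows that the image $\mathcal O$ is open.

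**Rank–$r$ matrices reach this set.** Pick a point of $\mathcal O$ with no zero coordinate. Each hub has at most one terminal neighbor, so its factor is subject to at most one linear equation, whose right–hand side is non–zero. Since $r\ge2$, we can choose the hub factors to be pairwise linearly independent.

We can then fit each leaf and the interior vertex of each path of length two. On a path of length three from $h$ to $h'$, we fit the first edge with a factor that is not parallel to $m_{h'}$, and use the second interior vertex to fit the other two edges. By continuity, a non–empty open set of non–terminal factors gives data in $\mathcal O$.

For each integer $i\ge1$, let $\mathcal B_i$ be the set of factors for which (6) has a valley of order $\gamma$ with all norms at least $1/i$. This set is semialgebraic, hence measurable. We have shown that, for an open set of terminal factors, the corresponding section of $\bigcup_i\mathcal B_i$ has non–empty interior. By Fubini's theorem, some $\mathcal B_i$ has positive measure. This proves Lemma 4.1. $\square$

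## 5 Proof of Theorem 3.2

Section 4 provides an $m\times m$ completion instance, with pattern $\Omega$ and data $b^0$, whose objective $F_0$ has a valley of order $\gamma$. In this section, put $N=2rm+1$ and $n=mN+1$. Let $X'$ be the leading $mN\times mN$ submatrix of $X$, viewed as an $m\times m$ array of $N\times N$ blocks $X'_{ij}$. The operator $\mathcal A$ returns all entries of the blocks with $ij\in\Omega$, together with

$$X_{nn}+\sum_{ij\in\Omega}b^0_{ij}\operatorname{tr}X'_{ij}.$$

By scaling and a change of sign, we may assume that $\tau=1$ and $M_{nn}>1/c$. Apply the inequality $\frac12x^2\ge-x-\frac12$ to the last residual, and use $\|X\|_*\ge\|X'\|_*+X_{nn}$. This gives $F(X)\ge F'(X')+\text{const}$, where

$$F'(X')=\tfrac12\sum_{ij\in\Omega}\|X'_{ij}-M'_{ij}-b^0_{ij}I\|_F^2+\|X'\|_*.$$

Equality holds for the block diagonal matrix $X=X'\oplus\xi$, provided that

$$\xi=M_{nn}-1-\sum_{ij\in\Omega}b^0_{ij}\operatorname{tr}(X'_{ij}-M'_{ij})\ge0.\tag{13}$$

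The row and column spaces of all the blocks $M'_{ij}$ together span at most $2rm$ dimensions. After a common orthogonal change of basis in $\mathbb R^N$, every $M'_{ij}$ therefore has zero first row and column. Let $X^{(0)}$ collect the $(1,1)$ entries of the blocks of $X'$, and let $X^{(1)}$ be the complementary principal submatrix. Then $F'(X')\ge F_0(X^{(0)})+F_1(X^{(1)})$ for a completion objective $F_1$, with equality when all other entries vanish. Fixing $X^{(1)}$ at a minimizer of $F_1$ transfers the valley of $F_0$ to $F'$.

Along this valley, the residuals of $F'$ tend to their optimal values. By (5), they are at most $2$ in absolute value for small $s$. Hence (13) holds if we choose $1/c=1+N\sum_{ij\in\Omega}|b^0_{ij}|(2+|b^0_{ij}|)$. The valley then transfers to $F$, and Proposition 3.3 applies. $\square$

## 6 Conclusion

We have shown that noiseless random low–rank data do not restore the error bound or the linear rate asserted in [9]. On suitable patterns, convergence from an open set of starting points is, with high probability, almost as slow as the general $O(1/k)$ bound allows. A better exponent therefore requires assumptions on the measurements or on the initialization. Our patterns are very large, and we have not tried to optimize the constants. Our results do not settle what happens from the particular starting point $X^0=0$, for rank–one matrices under entry sampling alone, or on a typical uniformly sampled pattern.

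# Supplementary Material

## A Proof of Proposition 3.3

Let $(X_s)$ be the valley. We have $\mathrm{dist}(X_s,\mathcal X)\ge s/\|\ell\|$, while (4) gives $\|R(X_s)\|_F^\epsilon=O(s^{\gamma\epsilon/2})=o(s)$. Since $F$ is coercive, $X_s$ approaches $\mathcal X$. This proves part (a) of Definition 2.1.

For part (b), we construct an invariant region by comparing $F$ with powers of a distance, an idea familiar from [10]. All norms below are Frobenius norms.

**Transverse growth.** Translate a relative interior point of $\mathcal X$ to the origin, and subtract $v^*$ from $F$. Write $x=x_\parallel+x_\perp$, where $x_\parallel$ is the orthogonal projection onto the span of $\mathcal X$. Choose $\delta>0$ such that $\mathcal X$ contains the ball of radius $2\delta$ in this span. Convexity gives

$$F(x_\perp/2)\le F(x)\le F(2x_\perp)\qquad\text{if }\|x_\parallel\|\le\delta,\tag{14}$$

because $x_\perp/2$ is the midpoint of $x$ and $-x_\parallel$, and $x$ is the midpoint of $2x_\perp$ and $2x_\parallel$.

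Let $\mathbb S$ be the unit sphere of $\mathcal X^\perp$, and put $\varphi(s)=\min_{u\in\mathbb S}F(su)$. This function is positive, non–decreasing and semialgebraic, so $\varphi(s)\sim c_0s^{\gamma_*}$ for some $c_0>0$ and $\gamma_*$. The valley points are bounded and satisfy $\|(X_s)_\perp\|\ge s/\|\ell\|$. Applying (14) to $\lambda X_s$ for a small fixed $\lambda>0$ shows that $\gamma_*\ge\gamma$.

**Slow directions persist across scales.** For rational $q\in(2,\gamma_*)$ and small $s$, the set

$$\mathbb S_q(s)=\{u\in\mathbb S:F(su)\le s^q\}$$

is non–empty. For each $u\in\mathbb S$, the function $s\mapsto\mathrm{dist}(u,\mathbb S_q(s))$ is bounded and semialgebraic, so it has a limit $d_q(u)$ as $s\downarrow0$. The convergence is uniform in $u$, since the functions involved are $1$–Lipschitz on a compact set. The $d_q$ are bounded and non–decreasing in $q$, so for the same reason they converge uniformly as $q\uparrow\gamma_*$.

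We can therefore choose rationals $2<q<p<\gamma_*$ such that

$$\frac1{p-2}\le\epsilon,\qquad\frac{\gamma_*}{p-2}\le1+\epsilon,\tag{15}$$

and such that, for all sufficiently small $s,s'>0$,

$$\mathrm{dist}(u,\mathbb S_p(s'))<1/8\qquad\text{for every }u\in\mathbb S_q(s).\tag{16}$$

**An invariant region.** Call $y$ a *reference point of scale $\sigma>0$* if $\|y_\parallel\|\le\delta$ and $y_\perp/\sigma\in\mathbb S_p(2\sigma)$. By (14), such a point has $F(y)\le(2\sigma)^p$. Call $x$ *trapped* if $\|x-y\|<\sigma/4$ for some such $y$ and $\sigma$. In that case $3\sigma/4<\|x_\perp\|<5\sigma/4$. The trapped points form an open set that meets every neighborhood of the origin.

Start the PGM at a trapped point $x^0$ of sufficiently small norm. By (3), $\|x^k\|$ is non–increasing, so all scales below are small and $\|x^k_\parallel\|\le\delta$. Suppose that $x^k$ is trapped by $y$ at scale $\sigma$. Summing (3) gives

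$$\|x^{k+j}-y\|^2\le\sigma^2/16+2j(2\sigma)^p/L_f.$$

Hence there is a constant $c_1>0$ such that

$$\|x_\perp^{k+j}\|\ge\sigma/2\ge\tfrac25\|x_\perp^k\|\qquad\text{for }0\le j\le c_1\|x^k_\perp\|^{2-p}.\tag{17}$$

This range includes $j=1$.

We claim that $x^{k+1}$ is trapped. If $F(x^{k+1})\ge F(y)$, then (3) shows that the same $y$ traps it. Otherwise, put $\sigma'=\|x^{k+1}_\perp\|\ge\sigma/2$. By (14) and the smallness of $\sigma'$,

$$F(x_\perp^{k+1}/2)\le F(x^{k+1})<(4\sigma')^p\le(\sigma'/2)^q.$$

So $x_\perp^{k+1}/\sigma'\in\mathbb S_q(\sigma'/2)$. By (16), this vector lies within $1/8$ of some $u'\in\mathbb S_p(2\sigma')$. The reference point $x_\parallel^{k+1}+\sigma'u'$ then traps $x^{k+1}$. By induction, (17) holds for every $k$.

**The rates.** Put $a_k=\|x_\perp^k\|>0$, and suppose that $a_k<\frac25a_0$. Let $i<k$ be the last index with $a_i>\frac52a_k$. The case $j=1$ of (17) gives $a_i\le\frac52a_{i+1}\le\frac{25}4a_k$. Since $a_k<\frac25a_i$, (17) also gives

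$$k\ge k-i>c_1a_i^{2-p}\ge c_1\big(\tfrac{25}4a_k\big)^{2-p}.$$

Thus $a_k\ge ck^{-1/(p-2)}$ for some $c>0$ and all $k\ge1$. Finally, $\mathrm{dist}(x^k,\mathcal X)\ge a_k$, and $F(x^k)\ge\varphi(a_k/2)$ by (14). Both rates now follow from (15). $\square$

## B Proof of Proposition 4.2

In each triple, use an orthonormal basis of $\mathbb R^3$ whose first element is $(1,1,1)/\sqrt3$. The $3N$ vectors of the copies of $P_j$ then split into the $N$ rows of a matrix $p_j$, which are the normalized sums, and the $2N$ rows of a matrix $p'_j$. Define $q_j$ and $q'_j$ likewise. Split $b_j$ correspondingly into blocks $B_j,B_j^{12},B_j^{21},B_j^{22}$. Up to an additive constant,

$$\Theta=\Psi+\tfrac12\sum_j\Big(\|p_jq_j'^T-B_j^{12}\|_F^2+\|p'_jq_j^T-B_j^{21}\|_F^2+\|p'_jq_j'^T-B_j^{22}\|_F^2\Big),\tag{18}$$

where

$$\Psi=\frac\eta2\|p_0-q_0\|_F^2+\frac\eta2\sum_{j=1}^d\|p_j+q_j+q_{j-1}-3q_0\|_F^2+\frac12\sum_{j=0}^d\|p_jq_j^T-B_j-\eta I\|_F^2.$$

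**The minimum of $\Psi$ is attained.** The function $\Psi$ is convex in the Gram matrix of the rows of the $p_j$ and $q_j$. A recession direction is a Gram matrix for which the first two terms vanish and $p_jq_j^T=0$ for all $j$. This forces $p_0=q_0=0$ and then, inductively, $p_j=-q_j=0$. So the level sets of $\Psi$ are compact.

The choice $p_j=q_j=\sqrt\eta\,I$ gives $\Psi=\frac12\sum_j\|B_j\|_F^2<\eta^2/8$. At a minimizer, therefore, $\|p_jq_j^T-\eta I\|_F<\eta$, and $C_j=p_jq_j^T$ is invertible.

**The function $\Psi$ has a valley.** Since $N>2r(d+1)$, some unit vector is annihilated by all $B_j$ and $B_j^T$. Make it the first basis vector of $\mathbb R^N$. Then $\Psi\ge\Psi_0+\Psi_1$, where $\Psi_0$ involves only the first rows of the $p_j$ and $q_j$, and $\Psi_1$ involves only the other rows. Equality holds when these two families of rows are orthogonal. The function $\Psi_0$ is the case $N=1$, $B_j=0$ of $\Psi$, and $\Psi_1$ attains its minimum by the argument above. It thus suffices to find a valley of $\Psi_0$.

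We claim that $\Psi_0$ vanishes exactly when all $p_j$ and $q_j$ equal one vector of squared norm $\eta$. If $\Psi_0=0$, then $p_0=q_0$ has this squared norm. If moreover $q_{j-1}=q_0$, then $p_j=2q_0-q_j$, and

$$\eta=\langle p_j,q_j\rangle=\eta-\|q_j-q_0\|^2.$$

The claim follows by induction. In particular, $\ell=-\langle p_0,q_d\rangle/\eta$ is constant on the minimizers.

For small $s\ge0$, put $w_d=s$, $w_{j-1}=w_j^2/(1-w_j)$ for $j=d,\dots,2$, and $w_0=0$. Take the one–dimensional vectors

$$p_0=q_0=\sqrt\eta,\qquad p_j=\sqrt\eta\,(1+w_j+w_{j-1}),\qquad q_j=\sqrt\eta\,(1-w_j)\quad(j\ge1).$$

The first two terms of $\Psi_0$ vanish. We also have $p_jq_j=\eta$ for $j\ne1$, and $p_1q_1=\eta(1-w_1^2)$. Since $w_1=O(s^{2^{d-1}})$, we get $\Psi_0=\frac12\eta^2w_1^4=O(s^\gamma)$, while $\ell=-1+s$. This gives a valley of $\Psi$ that is continuous in $s$. Along it, $p_jq_j^T=C_j+O(s^{\gamma/2})$.

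**The valley lifts to $\Theta$.** Choose fixed matrices $a_j$ and $a'_j$, with rows orthogonal to all the vectors above, such that $a_ja_j'^T=B_j^{22}-B_j^{21}C_j^{-1}B_j^{12}$. Set

$$p'_j=B_j^{21}C_j^{-1}p_j+a_j,\qquad q'_j=(C_j^{-1}B_j^{12})^Tq_j+a'_j.$$

Each of the three residuals displayed in (18) vanishes at $s=0$ and is $O(s^{\gamma/2})$. The transfer rule gives a valley of $\Theta$ with the stated properties. $\square$

## C Proof of Proposition 4.3

Since $WK=0$, restriction maps $\mathcal D$ into $\mathcal L$. Consider a linear functional on $\mathbb R^{\mathcal E}$ that vanishes on the image, and represent it by a symmetric matrix supported on $\mathcal E$. By linear duality, we can add a symmetric matrix supported on the blocks $P_j\times Q_j$ and their transposes so that the sum $\Gamma$ vanishes on $K\times K$.

We will show that $\Gamma$ agrees on $\mathcal E$ with $DW+WD$ for a diagonal matrix $D$ supported on $H$. The functional is then a combination of the equations that define $\mathcal L$, and surjectivity follows.

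Let $\chi_u\in\mathbb R^{2d+2}$ indicate the triple containing $u$, with $\chi_u=0$ for hubs. The space $K$ is the kernel of $x\mapsto\sum_ux_u(f_u,\chi_u)$. Hence there are vectors $\xi_u\in E_1\oplus E_2$ and $\zeta_u\in\mathbb R^{2d+2}$ such that

$$\Gamma_{uw}=\langle\xi_u,f_w\rangle+\langle f_u,\xi_w\rangle+\langle\zeta_u,\chi_w\rangle+\langle\chi_u,\zeta_w\rangle.\tag{19}$$

In particular,

$$\langle\xi_h,h'\rangle+\langle h,\xi_{h'}\rangle=0\qquad\text{for orthogonal hubs }h,h'.\tag{20}$$

Two operations are allowed. A *rotation* adds $Af_u$ to every $\xi_u$, where $A$ is skew–symmetric; it leaves $\Gamma$ unchanged. A *rescaling* adds a multiple of a hub $h$ to $\xi_h$; it changes $\Gamma$ by a matrix $DW+WD$ of the permitted form. Both preserve the stated properties of $\Gamma$. It suffices to make $\Gamma$ vanish on $\mathcal E$ by these operations. Write $\xi_u=\xi'_u+\xi''_u$ with $\xi'_u\in E_1$ and $\xi''_u\in E_2$.

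**Step 1: $\xi''_a=0$ for $a\in\mathcal V_1$.** By (20) for the coordinate vectors $e_i$, a rotation of $E_2$ and rescalings make every $\xi''_{e_i}$ zero. For $a\in\mathcal V_1$, (20) then shows that $\xi''_a$ is supported on the support of $a$. Write its entries there as $a_i\vartheta_a(i)$.

Suppose that the supports of $a,a'\in\mathcal V_1$ meet exactly in $\{i,j\}$ and that $a_ia_j=-a'_ia'_j$. Then $a\perp a'$, and (20) gives

$$\vartheta_a(i)-\vartheta_a(j)=-\big(\vartheta_{a'}(i)-\vartheta_{a'}(j)\big).$$

Comparing with $e_i+e_j$ and $e_i-e_j$, we obtain $\vartheta_a(i)-\vartheta_a(j)=a_ia_j\rho_{ij}$, where $\rho_{ij}$ does not depend on $a$. The vectors with support $\{i,j,k\}$ now give

$$a_ia_j\rho_{ij}+a_ja_k\rho_{jk}+a_ka_i\rho_{ki}=0$$

for all choices of signs. Thus every $\rho_{ij}$ is zero. Each $\xi''_a$ is therefore a multiple of $a$, which a rescaling removes.

**Step 2: $\xi_a=0$ for $a\in\mathcal V_1$.** Given $a\in\mathcal V_1$, choose $a'\in\mathcal V_2$ whose support is disjoint from that of $a$. Apply (20) to the hub $y_v+a'$, paired with $a$ and with each $e_i$ in the support of $a$. This gives $\langle\xi'_a-\sum_ia_i\xi'_{e_i},y_v\rangle=0$ for all $v$. Hence $\xi_a=Ga$ for a linear map $G:E_2\to E_1$. The rotation with $A=G^*-G$ removes it.

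**Step 3: $\xi_h=0$ for every hub.** Let $h=y_v+a$ with $a\in\mathcal V_2$. The elements of $\mathcal V_1$ orthogonal to $a$ span $a^\perp\cap E_2$. By (20), $\xi''_h$ is a multiple of $a$. After rescaling, $\xi_h$ lies in $E_1$, and we denote it by $\xi(v,a)$. Now (20) reads

$$\langle\xi(v,a),y_w\rangle+\langle y_v,\xi(w,a')\rangle=0\qquad\text{whenever }\langle a,a'\rangle=-\langle y_v,y_w\rangle.\tag{21}$$

Let $a_1,a_2\in\mathcal V_2$ have disjoint supports, and put $k=-\langle y_v,y_w\rangle$, so that $|k|\le L$. There is an $a'\in\mathcal V_2$ with $\langle a_1,a'\rangle=\langle a_2,a'\rangle=k$. To construct it, use $|k|$ coordinates from each of the two supports and $2L-2|k|$ other coordinates. As $w$ is arbitrary, (21) gives $\xi(v,a_1)=\xi(v,a_2)$.

For any two elements of $\mathcal V_2$, there is a third whose support is disjoint from both of theirs. So $\xi(v,a)=\xi(v)$ does not depend on $a$. By (21), the linear map $y_v\mapsto\xi(v)$ is skew–symmetric on $E_1$. A rotation of $E_1$ removes it without affecting the hubs in $\mathcal V_1$.

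**Step 4: the terminals.** Fix a triple $\{v_1,v_2,v_3\}$ with indicator $\chi$. By (19) and Step 3,

$$\Gamma_{hv_i}=\langle h,\xi_{v_i}\rangle+\langle\zeta_h,\chi\rangle,$$

and this vanishes whenever $h\perp f_{v_i}$. The hubs orthogonal to both $f_{v_i}$ and $f_{v_j}$ span the orthogonal complement of these two vectors. Hence $\xi_{v_i}-\xi_{v_j}\in\operatorname{span}\{f_{v_i},f_{v_j}\}$.

The three cyclic differences sum to zero, and the $f_{v_i}$ are linearly independent. It follows that $\xi_{v_i}=\bar\xi+c_{v_i}f_{v_i}$ for some vector $\bar\xi$ and scalars $c_{v_i}$. Every hub is orthogonal to some $f_{v_i}$, so $\langle\zeta_h,\chi\rangle=-\langle h,\bar\xi\rangle$. We conclude that $\Gamma_{hv}=c_vW_{hv}$ for all hubs $h$ and terminals $v$.

Let $C$ be the diagonal matrix with entries $c_v$ on $T$ and zero on $H$. The matrix $\Gamma-(CW+WC)$ is supported on the terminal block and vanishes on $K\times K$. For distinct $v,w$ in one triple, evaluate its quadratic form at $J(e_v-e_w)\in K$. Since $\Gamma$ vanishes within each triple and the terminal block of $W$ is $I$, we obtain $c_v+c_w=0$. The three pairs in a triple then force every $c_v$ to be zero. Thus $\Gamma$ vanishes on $\mathcal E$. $\square$
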